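\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE\bf The Price of One-Way Communication in\\ Distributed Charging Control of Electric Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of electric vehicles (EVs) that must fill a load valley using only the total loads published on earlier days. There are $T$ slots per day and $K$ days. The base load varies arbitrarily, and both it and the combined rate limits of the fleet have Euclidean norm at most one. Two-way communication gives regret $O(\log K)$ for every $T$. We prove that deterministic one-way protocols cannot match this. For $K\le T$, their minimax regret is $\Theta(\sqrt K)$, already under ordinary rate and energy constraints. For long horizons and arbitrary private convex constraints, it is $T^2$ up to logarithmic factors in $K$. A new protocol has regret $O(T^2\log^3K)$ for every fleet size and horizon, and every deterministic protocol has worst-case regret $\Omega(T^2\log K)$ once $K$ exceeds a fixed, large power of $T$. For convex constraints, a lower bound of order $\min\{\sqrt K,T/\log K\}$ also holds for randomized protocols.
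\end{abstract}

\begin{IEEEkeywords}
Charging control, demand response, minimax regret, one-way communication, online convex optimization
\end{IEEEkeywords}

\section{Introduction}\label{s1}

A distribution company can flatten its daily load by moving the charging of electric vehicles (EVs) to the hours of low demand. The constraints that limit such moves are known only to the individual customers. Decentralized algorithms such as \cite{gtl,mch} handle this through repeated exchanges of prices and tentative schedules before charging starts.

Ma, Gupta, and Topcu \cite{mgt} removed these exchanges. In their scheme, the company publishes the total load after each day, and each customer updates her schedule by mirror descent. The regret of the company after $K$ days is $O(\sqrt K)$. They describe slower convergence as the cost of giving up two-way communication. Indeed, the company's cost is strongly convex in the aggregate load, so a company that knows the constraints has regret $O(\log K)$, whatever the number $T$ of time slots \cite{hak}. Their analysis leaves open whether this gap is due to the algorithm or to one-way communication itself.

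We answer this question under a Euclidean normalization of the loads, taking the worst case over fleets of all sizes. We make two main contributions.

First, the gap is real. If $K\le T$, every deterministic one-way protocol has worst-case regret $\Omega(\sqrt K)$. This holds for the rate and energy constraints of \cite{mgt}, even if each EV can use only two slots. Their rate is therefore optimal among deterministic guarantees that do not depend on $T$.

Second, for arbitrary convex constraints we determine the gap at long horizons, up to logarithmic factors. We give a deterministic one-way protocol with regret $O(T^2\log^3K)$, and we prove a lower bound $\Omega(T^2\log K)$ for all deterministic protocols when $K\ge(4T)^{111}$. This lower bound uses polytopes that are more general than the sets of \cite{mgt}.

Logarithmic regret is known for demand response when the customers follow a parametric model with random noise \cite{jtz,lwz}. It is also known for decentralized online optimization when the agents share a decision set and exchange messages \cite{qzw}. Here there are no messages among the agents, and the aggregate decision set is a Minkowski sum that nobody knows. In U-calibration \cite{klst,flms}, one forecast serves many unknown decision makers, each of whom is judged by her own loss. In our problem the loss depends on the sum of the decisions, and that sum enters the quantity being forecast. The lower bounds of \cite{agg,wgkt} also concern unknown feasible sets, but they restrict the learner to a linear optimization oracle. Our customers may use their own sets in any way. We know of no earlier lower bound that separates one-way from two-way communication in the model of \cite{mgt}.

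Our protocol builds on perturbed leaders and Gaussian smoothing \cite{kv,alst}, defensive forecasting \cite{vts,kf}, and the log-determinant analysis of online regression \cite{vovk,aw}. The new ingredient is a smoothing covariance that grows along the path of the forecasts. It lets the response of every fleet be essentially affine on each of $O(T\log^2K)$ common epochs. The lower bounds limit how cheaply the customers can signal through their actions, a theme that goes back to \cite{wit}. They borrow the idea of the index problem from communication complexity \cite{knr}.

Section~\ref{s2} defines the model, and Section~\ref{s3} gives the protocol and the main results. Section~\ref{s4} treats randomization and other costs. Section~\ref{s5} states what remains open.

\section{Problem Formulation}\label{s2}

There are $N$ customers, $T$ slots per day, and $K\ge2$ days. On day $k$, customer $i$ chooses a profile $x_i^k$ in a nonempty compact convex set $\mathcal F_i\subset\R^T$ that only she knows. We call $\mathcal F_i$ \emph{standard} if it has the form used in \cite{mgt},
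\[
\mathcal F_i=\Big\{x\;\Big|\;x_i^{\mathrm{low}}(t)\le x(t)\le x_i^{\mathrm{up}}(t)\text{ for all }t,\ \sum_t x(t)=S_i\Big\}.
\]
General convex sets also allow ramp limits, state-of-charge limits, and several charging sessions. The \emph{envelope} of $\mathcal F_i$ is the vector $\bar x_i$ with $\bar x_i(t):=\max_{x\in\mathcal F_i}|x(t)|$.

The base load $D^k\in\R^T$ is unknown when the profiles are chosen. We assume throughout that
\begin{equation}\label{norm}
\Big\|\sum_i\bar x_i\Big\|\le1,\qquad \|D^k\|\le1\quad\text{for all }k,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The base load may have either sign. For standard sets, adding a flat profile to it does not change the regret of given schedules, so $D^k$ can be read as the deviation from a flat level.

Write $y^k:=\sum_ix_i^k$ and $\mathcal Y:=\mathcal F_1+\dots+\mathcal F_N$. After day $k$, the company publishes the total load $p^k:=D^k+y^k$, which we also call the price. Thus $\|p^k\|\le2$. The company pays $\|p^k\|^2$, and its regret is
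\begin{equation}\label{regret}
R_u:=\sum_{k=1}^K\|p^k\|^2-\min_{u\in\mathcal Y}\sum_{k=1}^K\|D^k+u\|^2
=\max_{u\in\mathcal Y}\sum_{k=1}^K\Big(2\ip{p^k}{y^k-u}-\|y^k-u\|^2\Big).
\end{equation}

A deterministic \emph{one-way protocol} is a family of rules
\[
x_i^k=\pi_i^k(\mathcal F_i,p^1,\dots,p^{k-1})\in\mathcal F_i ,
\]
which may depend on $N$, $T$, and $K$. The customers are assumed to follow these rules. The definition covers any further messages that the company computes from past total loads, since the customers can compute them too. It does not cover a company that uses separate measurements of the base load or of individual EVs.

We define the minimax regret
\[
\mathcal R(T,K):=\sup_N\ \inf_\pi\ \sup_{(\mathcal F_i),(D^k)}R_u ,
\]
where the last supremum is subject to (\ref{norm}). We write $\mathcal R_{\mathrm{st}}(T,K)$ when all sets must be standard, so that $\mathcal R_{\mathrm{st}}\le\mathcal R$. Logarithms are natural. The constants $c,C>0$, and those implicit in asymptotic notation, are absolute.

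\section{Online Learning Framework}\label{s3}

The protocol splits each price into a forecast $m^k$ and an error $p^k-m^k$. The customers have almost no linear regret against the forecasts. The company makes the errors almost uncorrelated with the response of the fleet, without knowing that response. Set
\[
\beta:=3+2\sqrt{\log K},\qquad \rho:=1/(18\beta).
\]

\textbf{Company perspective:} The days are divided into epochs. The vector $G$ is the sum of the forecasts of earlier epochs, and $\Delta$ is the sum of the forecasts made so far in the current one. The company also keeps a covariance matrix $\Sigma$ and regression matrices $Q\in\R^{T\times(T+1)}$ and $V\in\R^{(T+1)\times(T+1)}$. It chooses $m^k$ with $\|m^k\|\le2$ such that
\begin{equation}\label{forecast}
\ip{p-m^k}{QV^{-1}\phi^k}\le0\quad\text{whenever }\|p\|\le2,
\qquad \phi^k:=\begin{pmatrix}1\\ \Delta+m^k\end{pmatrix}.
\end{equation}
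To see that this is possible, project $m+QV^{-1}\binom{1}{\Delta+m}$ onto the ball of radius 2. This continuous map of $m$ has a fixed point by Brouwer's theorem, and every fixed point satisfies (\ref{forecast}). We take the lexicographically smallest one.

\textbf{Customer perspective:} Let $b_i(\lambda)$ minimize $\ip\lambda x$ over $\mathcal F_i$. This is the cheapest schedule under the tariff $\lambda$, and it is unique for almost every $\lambda$. Let $Z$ be a standard Gaussian vector, and let $\mathrm{clip}$ denote projection onto $[-1,1]$. After $m^k$ has been added to $\Delta$, customer $i$ charges
\begin{equation}\label{response}
x_i^k=\E\Big[b_i(G+\Sigma^{1/2}Z)\Big(1+\mathrm{clip}\big(9\ip Z{\Sigma^{-1/2}\Delta}\big)\Big)\Big].
\end{equation}
The scalar weight is nonnegative and has mean one. Hence $x_i^k\in\mathcal F_i$.

\begin{algorithm}[H]
\caption{}
\begin{algorithmic}[1]
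\STATE Initialization: $G\leftarrow0$, $\Sigma\leftarrow4\rho^{-2}I$, $\Delta\leftarrow0$, $Q\leftarrow0$, $V\leftarrow I$
\FOR{$k=1$ to $K$}
\STATE Compute $m^k$ and $\phi^k$ from (\ref{forecast}), and set $\Delta\leftarrow\Delta+m^k$
\STATE Every customer charges according to (\ref{response})
\STATE Publish $p^k$, and set $Q\leftarrow Q+(p^k-m^k)(\phi^k)^\top$, $V\leftarrow V+\phi^k(\phi^k)^\top$
\IF{$\|\Sigma^{-1/2}\Delta\|\ge\rho$}
\STATE End the epoch: $G\leftarrow G+\Delta$, $\Sigma\leftarrow\Sigma+\Delta\Delta^\top$, and then $\Delta\leftarrow0$, $Q\leftarrow0$, $V\leftarrow I$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The whole state is a function of past prices, so Algorithm 1 is a deterministic one-way protocol. We assume that (\ref{forecast}) and (\ref{response}) are evaluated exactly.

\subsection{Convergence Results}

We first record two benchmarks, which follow from known methods. The second uses the mirror descent of \cite{mgt} with the per-coordinate step sizes of \cite{dhs,ms}. The proofs of all results are in the appendices.

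\begin{proposition}\label{bench}
If the customers report their sets and the company assigns the profiles, then $R_u\le4(1+\log K)$ is achievable. With one-way communication, $\mathcal R(T,K)\le14\sqrt K$.
\end{proposition}

\begin{theorem}\label{upper}
For every $N$, and all compact convex sets and base loads satisfying (\ref{norm}), Algorithm 1 has regret
\[
R_u\le C\,T^2\log^3K .
\]
\end{theorem}

The bound does not depend on the number of customers or on the shapes of their sets.

\subsection{Limits of One-Way Communication}

\begin{theorem}\label{short}
(Short horizons): For deterministic protocols and standard sets,
\[
\mathcal R_{\mathrm{st}}(T,K)\ge\frac1{25600}\Big\lfloor\sqrt{\min\{T,K\}/3}\Big\rfloor-\frac14 ,
\]
even if each EV can charge in at most two slots. In particular, $\mathcal R_{\mathrm{st}}(T,K)$ and $\mathcal R(T,K)$ are both $\Theta(\sqrt K)$ as $K\to\infty$ with $T\ge K$.
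\end{theorem}

In the proof, a price pushes some EVs into a shared slot and others out of it. The net change depends on which group is larger. The remaining EVs should offset this change, but they can learn its sign only from the noisy total load. Learning one sign costs a constant amount of regret, and this happens on the order of $\sqrt{\min\{T,K\}}$ times.

\begin{theorem}\label{long}
(Long horizons): For deterministic protocols and general convex sets, if $T\ge4$ and $K\ge(4T)^{111}$, then
\[
c\,T^2\log K-1\ \le\ \mathcal R(T,K)\ \le\ C\,T^2\log^3K .
\]
The lower bound holds with polytopes.
\end{theorem}

The two factors of $T$ have different sources. To follow a persistent price in any direction, the fleet needs on the order of $T$ independent collective responses. Learning to offset the side effect of one response costs order $\log K$. A price on just two slots can then pin a small fraction of the customers in place, which makes the responses learned so far unusable. This can be repeated on the order of $T$ times. We have not tried to reduce the exponent 111.

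\section{Extensions}\label{s4}

\subsection{Randomized Protocols}

In a randomized protocol, the rules $\pi_i^k$ also depend measurably on a common random seed. The fleet and the base loads are fixed without knowledge of the seed. The separation from two-way communication persists.

\begin{theorem}\label{random}
For all $T$ and $K$, there is an $N$ with the following property. For every randomized one-way protocol, there are $N$ polytopes and a fixed sequence of base loads, satisfying (\ref{norm}), such that
\[
\E R_u\ge c\min\{\sqrt K,\ T/\log K\}-1 .
\]
\end{theorem}

For general convex sets and large $K$, the rate $\sqrt K$ is thus optimal whenever $T\ge\sqrt K\log K$, with or without randomization.

\subsection{Other Cost Functions}

Algorithm 1 adapts to unknown curvature, as the centralized method of \cite{ek} does.

\begin{theorem}\label{general}
Let $\|\sum_i\bar x_i\|\le1$. Suppose that the cost on day $k$ is a differentiable, $\mu$-strongly convex function $c^k$ of the aggregate profile, where $0<\mu\le1$ and $\|\nabla c^k\|\le2$ on $\mathcal Y$. If the company publishes $p^k=\nabla c^k(y^k)$, then Algorithm 1 satisfies
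\[
\sum_{k=1}^K\big(c^k(y^k)-c^k(u)\big)\le C\mu^{-1}T^2\log^3K\qquad\text{for all }u\in\mathcal Y .
\]
\end{theorem}

\section{Conclusion}\label{s5}

One-way communication provably slows valley filling in the worst case. For deterministic protocols, the minimax regret is $\Theta(\sqrt K)$ when $K\le T$. For convex constraints and long horizons, it is $T^2$ up to logarithmic factors. We have not closed the factor $\log^2K$ in Theorem~\ref{long} or determined the rate at all intermediate horizons. At long horizons, our bounds place the exponent of $T$ between $1/2$ and $2$ for standard sets, and between $1$ and $2$ for randomized protocols.

\appendices

\section{Proof of Proposition \ref{bench}}

For $\mu$-strongly convex losses with gradients of norm at most $M$, projected gradient descent with steps $1/(\mu k)$ has regret at most $M^2(1+\log K)/(2\mu)$ \cite[Theorem 1]{hak}. Apply this on $\mathcal Y$ with $\mu=2$ and $M=4$.

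For the second claim, put $\sigma_k(t):=(1/T+\sum_{j\le k}p^j(t)^2)^{1/2}$. For customer $i$, let $\|x\|_k^2:=\sum_t\sigma_k(t)x(t)^2/\bar x_i(t)$, omitting the slots with $\bar x_i(t)=0$. Let $x_i^{k+1}$ minimize $\ip{p^k}x+\frac12\|x-x_i^k\|_k^2$ over $\mathcal F_i$. The optimality condition gives, for $u_i\in\mathcal F_i$,
\[
2\ip{p^k}{x_i^k-u_i}\le\|x_i^k-u_i\|_k^2-\|x_i^{k+1}-u_i\|_k^2+\sum_t\bar x_i(t)\frac{p^k(t)^2}{\sigma_k(t)} .
\]
The weights $\sigma_k(t)$ are nondecreasing in $k$, $|x_i^k(t)-u_i(t)|\le2\bar x_i(t)$, and $\sum_kp^k(t)^2/\sigma_k(t)\le2\sigma_K(t)$. The sum over $k$ is therefore at most $6\ip{\bar x_i}{\sigma_K}$. Summing over $i$ and using (\ref{norm}) and (\ref{regret}) gives $R_u\le6\|\sigma_K\|\le6\sqrt{1+4K}\le14\sqrt K$.\qed

\section{Proof of Theorems \ref{upper} and \ref{general}}

We show that, for any published vectors with $\|p^k\|\le2$, any $u\in\mathcal Y$, and any $\mu\in(0,1]$,
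\begin{equation}\label{master}
\sum_{k=1}^K\Big(2\ip{p^k}{y^k-u}-\mu\|y^k-u\|^2\Big)\le C\mu^{-1}T^2\log^3K .
\end{equation}
Theorem~\ref{upper} is the case $\mu=1$. Theorem~\ref{general} follows from the definition of strong convexity.

\emph{Step 1: The response is almost affine in each epoch.}
The function $h(\lambda):=\min_{y\in\mathcal Y}\ip\lambda y$ is concave and 1-Lipschitz. Its gradient is $b:=\sum_ib_i$ almost everywhere. Let $\Phi_\Sigma(\lambda):=\E h(\lambda+\Sigma^{1/2}Z)$. In an epoch with state $(G,\Sigma)$, put $g:=\nabla\Phi_\Sigma(G)$ and $H:=-\nabla^2\Phi_\Sigma(G)\succeq0$. Differentiating the Gaussian convolution gives
\[
g=\E\,b(G+\Sigma^{1/2}Z),\qquad H=-\E\big[b(G+\Sigma^{1/2}Z)Z^\top\big]\Sigma^{-1/2}.
\]
We have $\|b\|\le1$ and $\Sigma\succeq4\rho^{-2}I$. Hence $\|g\|\le1$, and Bessel's inequality gives the Frobenius bound $\|H\|_F\le\rho/2$.

Let $\Delta^k$ be the value of $\Delta$ used in (\ref{response}). Since $\|\Sigma^{-1/2}m^k\|\le\rho$, we always have $\|\Sigma^{-1/2}\Delta^k\|\le2\rho$. The Gaussian variable $W$ that is clipped in (\ref{response}) therefore has standard deviation at most $1/\beta$. Without clipping, the aggregate would be $\tilde y^k:=g-9H\Delta^k$, and
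\[
\|y^k-\tilde y^k\|\le\E(|W|-1)_+\le e^{-\beta^2/2}\le1/K .
\]
Replacing $y^k$ by $\tilde y^k$ changes each term of (\ref{master}) by at most $9/K$. With $\xi^k:=p^k-m^k$, the left side of (\ref{master}) is thus at most
\begin{equation}\label{split}
9+2\sum_k\ip{m^k}{\tilde y^k-u}+\sum_k\Big(2\ip{\xi^k}{\tilde y^k-u}-\mu\|\tilde y^k-u\|^2\Big).
\end{equation}

\emph{Step 2: Enlarging the covariance.}
We claim that if $\sigma:=\|\Sigma^{-1/2}\Delta\|\le1/\beta$, then
\begin{equation}\label{grow}
\ip\Delta g-\tfrac92\Delta^\top H\Delta\le\Phi_{\Sigma+\Delta\Delta^\top}(G+\Delta)-\Phi_\Sigma(G)+\|\Delta\|/K .
\end{equation}
Assume $\Delta\ne0$. Let $Z^\perp$ be the component of $Z$ orthogonal to $\Sigma^{-1/2}\Delta$, and put
\[
f(t):=\E h(G+t\Delta/\sigma+\Sigma^{1/2}Z^\perp).
\]
This function is concave and $(\|\Delta\|/\sigma)$-Lipschitz. So $-f''$ is a nonnegative measure of mass at most $2\|\Delta\|/\sigma$. Let $\gamma_v$ be the centered normal density with variance $v$, and let $f_v:=f*\gamma_v$. Then
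\[
f_1(s)=\Phi_\Sigma(G+s\Delta/\sigma),\qquad f_{1+\sigma^2}(\sigma)=\Phi_{\Sigma+\Delta\Delta^\top}(G+\Delta).
\]
By Taylor's theorem and the heat equation $\partial_vf_v=f_v''/2$, there are $s_*\in[0,\sigma]$ and $v_*\in[1,1+\sigma^2]$ with
\begin{equation}\label{taylor}
f_{1+\sigma^2}(\sigma)=f_1(0)+\sigma f_1'(0)+\tfrac12\sigma^2\big(f_1''(s_*)+f_{v_*}''(\sigma)\big).
\end{equation}
For all $s\in[0,\sigma]$, $v\in[1,1+\sigma^2]$, and $t\in\R$, we have
\[
\gamma_v(t-s)\le\tfrac92\gamma_1(t)+1/K .
\]
Indeed, for $|t|\le\beta$, the ratio $\gamma_v(t-s)/\gamma_1(t)$ is at most $\exp(t^2\sigma^2/2+|t|\sigma)\le e^{3/2}<9/2$. For $|t|>\beta$, we have $|t-s|\ge8\beta/9$ and $v\le10/9$, so $\gamma_v(t-s)\le e^{-\beta^2/4}\le1/K$. Integrating against $-f''$ gives
\[
-f_v''(s)\le-\tfrac92f_1''(0)+2\|\Delta\|/(\sigma K).
\]
Insert this in (\ref{taylor}). Since $\sigma f_1'(0)=\ip\Delta g$, $-\sigma^2f_1''(0)=\Delta^\top H\Delta$, and $2\sigma\le1$, we obtain (\ref{grow}).

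\emph{Step 3: The forecasts.}
Consider an epoch whose forecasts sum to $\Delta$. Since $H\succeq0$,
\[
2(m^k)^\top H\Delta^k\ge(\Delta^k)^\top H\Delta^k-(\Delta^k-m^k)^\top H(\Delta^k-m^k).
\]
The sum of $\ip{m^k}{\tilde y^k}$ over the epoch is therefore at most the left side of (\ref{grow}). Apply (\ref{grow}) to every epoch, including the last, possibly unfinished one. The potentials telescope, and the errors sum to at most 2. The initial potential is at least $-2\sqrt T/\rho$. By Jensen's inequality, the final potential is at most $h(\sum_km^k)\le\sum_k\ip{m^k}u$. Hence
\begin{equation}\label{partone}
\sum_k\ip{m^k}{\tilde y^k-u}\le2\sqrt T/\rho+2 .
\end{equation}

\emph{Step 4: The forecast errors.}
Within an epoch, $\tilde y^k-u=X\phi^k$ for the fixed matrix $X:=[\,g-u,\ -9H\,]$, and $\|X\|_F^2\le5$. Let $Q,V$ have their final values in the epoch, before any reset. The epoch contributes
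\[
2\tr(XQ^\top)-\mu\tr(XVX^\top)+\mu\|X\|_F^2\le\mu^{-1}\tr(QV^{-1}Q^\top)+5
\]
to the last sum in (\ref{split}). For one daily update $Q_+=Q+\xi\phi^\top$, $V_+=V+\phi\phi^\top$, we have
\[
\tr(Q_+V_+^{-1}Q_+^\top)=\tr(QV_+^{-1}Q^\top)+2\ip\xi{QV_+^{-1}\phi}+\|\xi\|^2\phi^\top V_+^{-1}\phi .
\]
The first term is at most $\tr(QV^{-1}Q^\top)$. The second is nonpositive by (\ref{forecast}), because $V_+^{-1}\phi$ is a positive multiple of $V^{-1}\phi$. The third is at most $16\log(\det V_+/\det V)$, because $\phi^\top V_+^{-1}\phi=1-\det V/\det V_+$. As $\|\phi^k\|^2\le1+4K^2$, each epoch contributes at most
\[
16\mu^{-1}(T+1)\log(6K^3)+5 .
\]

Finally, each completed epoch multiplies $\det\Sigma$ by at least $1+\rho^2$, while $\Sigma\preceq(4\rho^{-2}+4K^2)I$ throughout. The number of epochs is therefore at most
\[
1+\frac{T\log(1+\rho^2K^2)}{\log(1+\rho^2)}=O(T\log^2K).
\]
Together with (\ref{split}) and (\ref{partone}), this proves (\ref{master}).\qed

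\section{Proof of Theorem \ref{short}}

We start with a reduction that is also used for Theorem~\ref{long}. It lets us choose the prices first and the fleet afterwards.

Replace both bounds in (\ref{norm}) by $2\Gamma$. By rescaling, this multiplies the minimax regrets by $4\Gamma^2$. Take finitely many compact convex sets $\mathcal G_a$, called \emph{types}, whose envelopes satisfy $\|\sum_a\bar g_a\|\le\Gamma$. For each type, create $K$ customers with the set $\mathcal G_a/K$, and fix a deterministic protocol for this total number of customers. Feed its rules any vectors $p^1,\dots,p^\tau$ of norm at most $\Gamma$, where $\tau\le K$. Let $x_a^k\in\mathcal G_a$ be the summed response of the customers of type $a$. It depends only on $p^1,\dots,p^{k-1}$.

\begin{lemma}\label{reduce}
For any weights $w_a\in[0,1]$ and comparators $u_a\in\mathcal G_a$, put
\[
r^k:=\sum_aw_a(x_a^k-u_a),\qquad J:=\sum_{k=1}^\tau\big(2\ip{p^k}{r^k}-\|r^k\|^2\big).
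\]
After the sets of some customers are replaced by $\{0\}$, there are base loads of norm at most $2\Gamma$ on which the protocol has regret at least $J-\Gamma^2$.
\end{lemma}

\begin{proof}
Keep each customer of type $a$ independently with probability $w_a$, and give the others the set $\{0\}$. Let $y^k$ be the summed response of the kept customers, and let $u$ be the sum of their comparators $u_a/K$. Set $D^k:=p^k-y^k$ for $k\le\tau$. By induction, the protocol then publishes exactly $p^1,\dots,p^\tau$. Set $D^k:=-u$ for $k>\tau$, so that later days add a nonnegative amount to the regret against $u$.

For $k\le\tau$, the vector $y^k-u$ has mean $r^k$. Its total variance is at most $K\sum_a\frac14(2\|\bar g_a\|/K)^2\le\Gamma^2/K$, because envelopes are nonnegative. By (\ref{regret}), the expected regret is at least $J-\Gamma^2$. Some selection attains at least this value.
\end{proof}

\emph{The types.}
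Take $\Gamma=1/2$ and $n:=\lfloor\sqrt{\min\{T,K\}/3}\rfloor$. We may assume $n\ge1$. Put $\delta:=1/(800\sqrt n)$ and $\tau:=3n^2$. Form $n$ disjoint groups of slots. Each has one \emph{hub}, $n$ \emph{active leaves}, and $n$ \emph{passive leaves}. For each leaf $a$, define the standard type
\[
\mathcal G_a:=\Big\{\tfrac\delta n\big((1+\theta)e_{\mathrm{hub}}+(1-\theta)e_a\big)\;\Big|\;|\theta|\le1\Big\},
\]
where $e_t$ is the unit vector of slot $t$. The summed envelope has squared norm at most $24n\delta^2\le1/4$. Let $\theta_a^k$ be the parameter of $x_a^k$. Split the $\tau$ days into $n$ phases of $3n$ days, one for each group. We now describe one group.

\emph{Weights and comparators.}
At the start of the group's phase, choose signs $s_a$ for its active leaves such that
\[
\varphi^k:=\frac1n\sum_{a\ \mathrm{active}}s_a\theta_a^k
\qquad\text{satisfies}\qquad
\sum_{k\text{ before the phase}}(\varphi^k)^2\le3n .
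\]
Such signs exist, because uniformly random signs give expectation at most $\tau/n$. A further sign $\omega$ will be chosen at the end of the phase. An active leaf has weight $w_a:=\frac12+\frac14\omega s_a$ and comparator parameter $\theta_a^*:=s_a$. Every passive leaf has weight 1 and comparator parameter $-\frac1n\sum_{a\ \mathrm{active}}w_as_a\in[-1,1]$. Then $\sum_aw_a\theta_a^*=0$, and so
\[
r^k(\mathrm{hub})=\alpha^k+\tfrac14\delta\omega\varphi^k,\qquad r^k(a)=\tfrac\delta nw_a(\theta_a^*-\theta_a^k).
\]
Here $\alpha^k:=\frac\delta n\big(\frac12\sum_{\mathrm{active}}\theta_a^k+\sum_{\mathrm{passive}}\theta_a^k\big)$ can be computed without knowing $s$ or $\omega$.

\emph{Prices.}
Before the phase, the hub price is $\alpha^k$. During the phase, it is $\alpha^k+\xi^k/4$, where the $\xi^k$ are independent uniform signs, and active leaf $a$ has price $s_a/(4\sqrt n)$. At the end of the phase, choose $\omega$ so that $\omega\sum_{\mathrm{phase}}\xi^k\varphi^k\ge0$. After the phase, the hub price is $r^k(\mathrm{hub})$. All other prices are zero. Over all groups, the price has norm at most $2\delta\sqrt n+\sqrt2/4\le1/2$.

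\emph{The contribution of one group to $J$.}
A slot with price $p$ and residual $r$ contributes $2pr-r^2=p^2-(p-r)^2$. The hub therefore contributes at least $-3n\delta^2/16$ before the phase and at least zero after it. On a day of the phase, it contributes at least
\[
\tfrac12\alpha^k\xi^k+\tfrac18\delta\omega\xi^k\varphi^k-\tfrac1{16}\delta^2 .
\]
The first term has mean zero. The squared residuals of the leaves sum to at most $\tau\cdot8\delta^2/n=24n\delta^2$ over all days. On a day of the phase, the linear terms of the leaves equal
\[
\frac\delta{2n\sqrt n}\sum_{a\ \mathrm{active}}w_a(1-s_a\theta_a^k)\ge\frac\delta{8\sqrt n}(1-\varphi^k).
\]

Let $z:=\E\sum_{\mathrm{phase}}(1-\varphi^k)$. The sum of the $3n$ signs $\xi^k$ has second moment $3n$ and fourth moment at most $27n^2$. H\"older's inequality gives $\E|\sum\xi^k|\ge\sqrt n$. Also, $\varphi^k\in[-1,1]$ is determined before $\xi^k$ is drawn, so $\E(\sum\xi^k(1-\varphi^k))^2\le2z$. Hence $\E|\sum\xi^k\varphi^k|\ge\sqrt n-\sqrt{2z}$. The expected contribution of the group is at least
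\[
\frac\delta8\Big(\sqrt n-\sqrt{2z}+\frac z{\sqrt n}\Big)-25n\delta^2
\ge\frac{\delta\sqrt n}{16}-25n\delta^2=\frac1{25600}.
\]
Some realization of the signs thus has $J\ge n/25600$. The set $\{0\}$ is standard, so Lemma~\ref{reduce} gives the lower bound. Proposition~\ref{bench} gives the matching upper bound for $K\le T$.\qed

\section{Proof of Theorem \ref{long}}

The upper bound is Theorem~\ref{upper}. For the lower bound, we apply Lemma~\ref{reduce} with $\Gamma=6$. Put $d:=\lfloor(T-1)/3\rfloor$ and $B:=\lfloor K^{1/111}\rfloor\ge10d$. Choose a prime $q\in[B^{18},2B^{18}]$, and set
\[
L:=B^{104},\quad \Lambda:=B^{97},\quad \epsilon_1:=B^{-57},\quad \epsilon_2:=\frac1{d^2L},\quad R_0:=\tfrac14d^2\log B\le\tfrac12B^3 .
\]
We will obtain $J\ge R_0-3$. This gives $\mathcal R(T,K)\ge(R_0-39)/144$, which proves the theorem.

\emph{Step 1: The types.}
Let $\A:=\{1,\dots,d\}\times\mathbb Z_q^2$ and $n:=|\A|\le B^{37}$. On $\R^\A$, use the inner product $\ip f{f'}_\A:=\frac1n\sum_af_af'_a$ and its norm $\|\cdot\|_\A$. Products of such vectors are pointwise, and $f\otimes f$ is the operator $f'\mapsto\ip f{f'}_\A f$. Define $A:\R^\A\to\R^d$ by $(Af)_v:=\frac1n\sum_{b,b'}f_{(v,b,b')}$. Then $\|Af\|\le\|f\|_\A$.

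Fix $\mathcal I\subset\mathbb Z_q$ of size $\lfloor q/(2d)\rfloor$. For $\ell\in\mathbb Z_q$, let $\chi_\ell(v,b,b')$ be the indicator of $b\ell+b'\in\mathcal I$. For fixed $v$ and uniform $(b,b')$, these indicators are pairwise independent, with common mean $\kappa\in[\frac1{4d},\frac1{2d}]$.

Given at most $d^2$ vectors $f_i\in[-1,1]^\A$, there is an $\ell$ such that
\begin{equation}\label{sample}
\|\chi_\ell f\|_\A^2\ge\kappa\|f\|_\A^2-B^{-7}\|\eta\|^2\qquad\text{for all }\eta\text{ and }f=\sum_i\eta_if_i .
\end{equation}
Indeed, the vectors $\chi_\ell-\kappa$ are orthogonal and have norm at most one. By Bessel's inequality, the squared Frobenius norms of the $q$ matrices $(\ip{\chi_\ell-\kappa}{f_if_j}_\A)_{i,j}$ sum to at most $d^4$. One of these matrices has norm at most $d^2/\sqrt q\le B^{-7}$, which gives (\ref{sample}).

We use one \emph{hub} slot, $d$ \emph{work} slots, and $d$ pairs of \emph{signal} slots. Any other slots have zero load and price. Let $z_\ell:=(\cos\frac{2\pi\ell}q,\sin\frac{2\pi\ell}q)$. For $a=(v,b,b')$, define the polytope
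\[
\mathcal G_a:=\frac2n\conv\Big\{(\theta,\ \epsilon_2\theta e_v,\ \epsilon_1z_{\ell_1},\dots,\epsilon_1z_{\ell_d})\;\Big|\;\ell_1,\dots,\ell_d\in\mathbb Z_q,\ |\theta|\le\prod_{s=1}^d(1-\chi_{\ell_s}(a))\Big\}.
\]
Add a \emph{balancing} type, which is the interval $[-2,2]$ in the hub slot. The summed envelope has norm at most 6. Define $\theta^k\in[-1,1]^\A$ by writing the hub entry of $x_a^k$ as $2\theta_a^k/n$.

The balancing type has weight 1. Type $a$ will have weight $(1+\omega_a)/2$, for a vector $\omega$ with $\|\omega\|_\infty\le B^{-2}$. Whatever comparators we choose for the types in $\A$, their weighted hub entry lies in $[-2,2]$. We choose the balancing comparator to cancel it. The hub residual is then
\[
r_0^k(\omega):=\alpha^k+\ip\omega{\theta^k}_\A ,
\]
where $\alpha^k\in[-3,3]$ is the balancing response plus $\ip1{\theta^k}_\A$.

\emph{Step 2: The hub prices.}
Write $p_0^k$ for the hub price. Let $\Psi_k$ and $\omega^k$ be the maximum and the maximizer, over $\R^\A$, of
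\[
U_k(\omega):=\sum_{j\le k}\big(2p_0^jr_0^j(\omega)-r_0^j(\omega)^2\big)-\Lambda\|\omega\|_\A^2 .
\]
Thus $\Psi_0=0$ and $\omega^0=0$. Put $V_k:=\Lambda I+\sum_{j\le k}\theta^j\otimes\theta^j$ and $h_k:=\ip{\theta^k}{V_k^{-1}\theta^k}_\A\le1/2$. On day $k$, set $p_0^k:=\hat r+\xi$, where $\hat r:=r_0^k(\omega^{k-1})$ and $\xi=\pm1$ is chosen below. Then
\[
U_k(\omega^{k-1}+\nu)=\Psi_{k-1}+\hat r^2+2\xi\hat r+2\xi\ip\nu{\theta^k}_\A-\ip\nu{V_k\nu}_\A .
\]
Maximizing over $\nu$ gives
\[
\omega^k=\omega^{k-1}+\xi V_k^{-1}\theta^k,\qquad \Psi_k=\Psi_{k-1}+\hat r^2+2\xi\hat r+h_k .
\]
Choose $\xi$ so that the part of the increment of $\Psi_k-\frac\Lambda2\|\omega^k\|_\A^2$ that is linear in $\xi$ is nonnegative. Since $\Lambda\|V_k^{-1}\theta^k\|_\A^2\le h_k$, this increment is at least $h_k/2$. Moreover, $\log(\det V_k/\det V_{k-1})=-\log(1-h_k)\le2h_k$. Hence
\begin{equation}\label{ridge}
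\Psi_k\ge\tfrac12\Lambda\|\omega^k\|_\A^2+\tfrac14\log\det(V_k/\Lambda)\ge0 .
\end{equation}

\emph{Step 3: The other prices.}
Group the days into blocks of length $L$, and the blocks into stages $s=1,\dots,d$, as follows. The \emph{average} of a complete block is the mean of $\theta^k$ over its days. Let $\mathcal E\subseteq\R^d$ be the span of the vectors $Af'$, where $f'$ ranges over the averages of the blocks marked so far in the current stage. A newly completed block with average $f$ is \emph{marked} if $\mathrm{dist}(Af,\mathcal E)>B^{-2}$. A stage ends with its $d$-th marked block, and the next starts with $\mathcal E=\{0\}$.

At the start of stage $s$, choose $\ell_s$ satisfying (\ref{sample}) for the averages of all previously marked blocks. During the stage, signal pair $s$ has price $-z_{\ell_s}$, and the other pairs have price zero.

The work slots have price $-m^k$, where $m^k$ is a unit vector orthogonal to $\mathcal E$. It is chosen on day 1 and after each marked block, and is otherwise kept constant. At each choice, its sign is taken so that $\ip{m^k}{\sum_{j<k}m^j}\ge0$.

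Stop at the end of the first day $\tau$ on which one of the following occurs:
\begin{itemize}
\item[(a)] $\Psi_\tau\ge R_0$;
\item[(b)] a block of some stage $s$ is completed with an average $f$ such that $\|\chi_{\ell_s}f\|_\A>B^{-4}$;
\item[(c)] $\tau=B^{111}$;
\item[(d)] stage $d$ ends.
\end{itemize}
For $k\le\tau$, we have $\Psi_{k-1}<R_0$. By (\ref{ridge}), $\|\omega^k\|_\A\le\sqrt{2R_0/\Lambda}+1/\Lambda\le2B^{-47}$. It follows that $\|\omega^k\|_\infty\le\sqrt n\,\|\omega^k\|_\A\le B^{-2}$. In particular, $|p_0^k|\le5$ and $\|p^k\|\le6$.

Take $\omega:=\omega^\tau$, and choose $\ell_s$ arbitrarily for the stages that were not reached. Put $M:=\sum_{k\le\tau}m^k$. The comparator of type $a=(v,b,b')$ is the generator of $\mathcal G_a$ with indices $\ell_1,\dots,\ell_d$ and parameter
\[
\theta_a^*:=\mathrm{sgn}(M_v)\prod_{s=1}^d(1-\chi_{\ell_s}(a)).
\]

\emph{Step 4: The terms of $J$.}
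The hub contributes at least $\Psi_\tau\ge0$. The squared residuals in all other slots sum to at most $16B^{111}(\epsilon_2^2+d\epsilon_1^2)\le1$.

The linear terms of the work slots are
\[
J_{\mathrm w}:=2\epsilon_2\sum_{k\le\tau}\big\langle m^k,A\big((1+\omega)(\theta^*-\theta^k)\big)\big\rangle .
\]
The sequence $m^k$ consists of at most $d^2$ constant runs. By the choice of signs, $\|M\|^2$ is at least the sum of their squared lengths, so $\|M\|\ge\tau/d$. For each $v$, the product in $\theta_a^*$ equals one for a fraction at least $1-d\kappa\ge1/2$ of the pairs $(b,b')$. Therefore
\[
\ip M{A\theta^*}\ge\|M\|_1/(2d)\ge\tau/(2d^2).
\]
An unmarked complete block has $\sum\ip{m^k}{A\theta^k}\le LB^{-2}$. There are at most $d^2$ other blocks, counting a final incomplete one, and this sum is at most $L$ in each. The terms containing $\omega$ change the sum defining $J_{\mathrm w}$ by at most $2\tau B^{-2}$. Since $3B^{-2}\le1/(4d^2)$,
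\[
J_{\mathrm w}\ge2\epsilon_2\Big(\frac\tau{4d^2}-d^2L\Big)=\frac\tau{2d^4L}-2 .
\]
Thus $J_{\mathrm w}\ge-2$ always, and $J_{\mathrm w}\ge R_0-2$ in case (c).

On a day of stage $s$, write the entry of $x_a^k$ in signal pair $s$ as $2\epsilon_1\zeta_a/n$. The linear term of the signal slots is
\[
\frac{2\epsilon_1}n\sum_a(1+\omega_a)(1-\ip{z_{\ell_s}}{\zeta_a}),
\]
and every summand is nonnegative. If $\chi_{\ell_s}(a)=1$, all generators with $s$-th index $\ell_s$ have $\theta=0$. The point $x_a^k$ then puts weight at least $|\theta_a^k|$ on the other generators, so
\[
1-\ip{z_{\ell_s}}{\zeta_a}\ge(1-\cos(2\pi/q))|\theta_a^k|\ge8|\theta_a^k|/q^2 .
\]
A block with average $f$ therefore contributes at least $8\epsilon_1Lq^{-2}\|\chi_{\ell_s}f\|_\A^2$. In case (b), this is at least $2B^3\ge R_0$. We have proved $J\ge R_0-3$ in cases (a), (b), and (c).

\emph{Step 5: Case (d) without case (b).}
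Let $f_1,\dots,f_{d^2}$ be the averages of the marked blocks, in order. Jensen's inequality gives $V_\tau/\Lambda\succeq I+B^7\sum_jf_j\otimes f_j$. Passing to the Gram matrix and taking successive Schur complements, we get
\[
\det(V_\tau/\Lambda)\ge\prod_{j=1}^{d^2}(1+B^7\varrho_j),\qquad
\varrho_j:=\min_\eta\Big\{\Big\|f_j-\sum_{i<j}\eta_if_i\Big\|_\A^2+B^{-7}\|\eta\|^2\Big\}.
\]
We claim that $\varrho_j\ge B^{-6}$ for every $j$. Suppose not, and let $\eta$ be a minimizer, so that $\|\eta\|^2<B$. Let $s$ be the stage of block $j$. Let $f$ be the part of $\sum_{i<j}\eta_if_i$ that comes from earlier stages, and let $f'$ be $f_j$ minus the part that comes from stage $s$. Then $\|f'-f\|_\A<B^{-3}$.

Block $j$ is marked, so $\|f'\|_\A\ge\|Af'\|>B^{-2}$. Hence $\|f\|_\A\ge0.9B^{-2}$. Case (b) did not occur, so $\|\chi_{\ell_s}f'\|_\A\le(1+\sqrt{dB})B^{-4}\le B^{-3}$. Hence $\|\chi_{\ell_s}f\|_\A\le2B^{-3}$. Now (\ref{sample}) gives
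\[
4B^{-6}\ge\frac{0.81}{4d}B^{-4}-B^{-6}\ge2B^{-5}-B^{-6},
\]
which is false because $B\ge10$. This proves the claim. By (\ref{ridge}), $\Psi_\tau\ge\frac14d^2\log B=R_0$, so case (a) holds as well.\qed

\section{Proof of Theorem \ref{random}}

Put
\[
L:=\lfloor\sqrt K\rfloor,\quad q:=K^2,\quad w:=\lceil32\log K\rceil,\quad P:=\min\{L,\lfloor T/(w+1)\rfloor\}.
\]
By decreasing $c$, we may assume that $K$ is large and $P\ge1$. Let $\delta^2:=c_0/L$ and $\epsilon:=8\delta^2$, where $c_0$ is a small absolute constant. Fix $z_1,\dots,z_q\in\{\pm w^{-1/2}\}^w$ with pairwise inner products at most $1/2$. They exist because, by Hoeffding's inequality, a random pair fails with probability at most $e^{-w/8}\le q^{-2}$.

\emph{A random instance.}
Form $P$ disjoint groups, each with one hub and $w$ signal slots. Give each group its own phase of $L$ days. Independently for each group, draw $W\in\{\pm1\}^q$ and $\ell\in\{1,\dots,q\}$ uniformly and independently. The group has two customers. The first has the interval $[-\delta,\delta]$ in the hub, and we call her action $\alpha^k$. The second has the set $\conv\{(\delta W_j,\epsilon z_j)\mid j\le q\}$.

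\emph{Noise of amplitude $a$} means $a$ times a fresh variable with density $\cos^2(\pi t/2)$ on $[-1,1]$. Outside the group's phase, the base load in each of its slots is noise of amplitude $a_0:=1/(4\sqrt{P(w+1)})$. During the phase, the hub has noise of amplitude $1/4$. The signal slots then have base load $-z_\ell/2$ plus noise of amplitude $1/(4\sqrt w)$ in each slot. Unused slots have zero load. Condition (\ref{norm}) holds for small $c_0$.

Compare with the feasible aggregate $(0,\epsilon z_\ell)$ in each group. The current noise has mean zero and is independent of the current actions and the comparator. Outside the phase, the expected daily excess cost of the group is thus at least $-\epsilon^2$. During the phase, let $\nu$ be the weight that the second customer puts on vertices other than vertex $\ell$. The expected excess is at least
\begin{equation}\label{excess}
\E\big[y^k(\mathrm{hub})^2+\epsilon\nu/2\big]-\epsilon^2\ge\tfrac12\E(\alpha^k+\delta W_\ell)^2-\epsilon^2 ,
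\end{equation}
where we used $|y^k(\mathrm{hub})-\alpha^k-\delta W_\ell|\le2\delta\nu$. We show next that $|\E[\alpha^kW_\ell]|\le\delta/4$ during the phase.

\emph{Information before the phase.}
Condition on the seed and on the sets and base loads of all other groups. The whole price history is then a function of the prices in this group. Let $Y$ be these prices before the phase. Each entry lies in $[-2,2]$. Given $W$ and the past, the entries of a day are independent, each with differential entropy at least $\log a_0$. The mutual information therefore satisfies
\[
I(W;Y)\le K(w+1)\log(4/a_0)=O(K\log^2K).
\]
The bits of $W$ are independent, and $\ell$ is independent of $(W,Y)$. Hence $I(W_\ell;Y,\ell)\le I(W;Y)/q$. By Pinsker's inequality, $\E\big|\E[W_\ell\mid Y,\ell]\big|\le1/8$ for large $K$.

\emph{Information during the phase.}
Consider a reference experiment in which, during the phase, the price published in this group is its base load alone. There, $\alpha^k$ is a function of $Y$, $\ell$, and fresh noise. So $|\E[\alpha^kW_\ell]|\le\delta/8$ in the reference experiment.

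The square root of the unit noise density has a derivative with squared $L^2$ norm $\pi^2/4$. The Hellinger affinity between this density and its shift by $t$ is therefore at least $1-2t^2$. Given $W$, $\ell$, and any common past, the next prices in the true and reference experiments have affinity at least
\[
1-128\delta^2-32w\epsilon^2=1-O(\delta^2).
\]
Iterating over the $L$ days, the joint laws of $W$, $\ell$, and the prices up to the end of the phase have affinity $1-O(c_0)$. Their total variation distance is $O(\sqrt{c_0})$, which is at most $1/16$ for small $c_0$. Hence $|\E[\alpha^kW_\ell]|\le\delta/4$ in the true experiment.

It follows that $\E(\alpha^k+\delta W_\ell)^2\ge\delta^2/2$. By (\ref{excess}), each group contributes at least
\[
L\delta^2/4-K\epsilon^2\ge c_0/4-256c_0^2\ge c_0/8
\]
to the expected regret. The instance was drawn independently of the seed. Some fixed instance therefore has expected regret at least $c_0P/8$.\qed

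\end{document}
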